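# On the OLS-set of linear regression with interval data: ∃ℝ-completeness, universality, and algorithms for a fixed number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the regressors and the response of a linear regression are known only up to intervals, the least squares estimate is replaced by the set of its possible values, the OLS-set. We show that deciding whether a given coefficient can be nonnegative is complete for the existential theory of the reals. This holds even if every data entry is known to lie between two consecutive, polynomially bounded integers and all compatible design matrices have full column rank. Moreover, every nonempty compact semialgebraic set is a projection of the part of a bounded OLS-set on which one coefficient is maximal. In both results the number $p$ of regression parameters is unbounded.

For every fixed $p\ge2$, deciding whether a coefficient can reach a given threshold is NP-complete. For fixed $p$ we also give two worst-case algorithms for the entire OLS-set. If the endpoints are integers of absolute value at most $U$, an exact semialgebraic description is computable in time polynomial in $U$ and the number of observations. For rational data with a bounded OLS-set, there is a fully polynomial approximation scheme whose error in every direction is relative to the width of the set. The exponents of both algorithms grow rapidly with $p$.

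**Keywords:** Interval data; Possibilistic regression; Computational complexity; Existential theory of the reals

## 1. Introduction

In the linear regression model
$$y=X\beta+\text{disturbances}$$
with $n$ observations and $p$ parameters, the Ordinary Least Squares (OLS) estimates are the solutions of the normal equations
$$X^{\mathrm T}(X\beta-y)=0. \tag{1}$$
We ask what can be computed about them when each entry of $X$ and $y$ is known only to lie in an interval.

### 1.1. Interval data and the OLS-set

Interval matrices and vectors are printed in boldface, and real-valued data are called *crisp*. All intervals are closed and bounded. The following set was studied by Černý, Antoch and Hladík [9]. In numerical analysis it goes back to Gay [12].

**Definition 1.**

(a) The *OLS-set* of an interval model $(\boldsymbol X,\boldsymbol y)$ is
$$OLS(\boldsymbol X,\boldsymbol y)=\{\beta\in\mathbb R^p:\ (1)\text{ holds for some }X\in\boldsymbol X,\ y\in\boldsymbol y\}.$$

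(b) The model has *full rank* if every $X\in\boldsymbol X$ has rank $p$. It is *truncated* if every entry of $\boldsymbol X$ and $\boldsymbol y$ has the form $[k,k+1]$ with an integer $k$.

(c) BOUND is the following problem. Given a model with rational endpoints, an index $j$ and a rational $\alpha$, decide whether $\beta_j\ge\alpha$ for some $\beta\in OLS(\boldsymbol X,\boldsymbol y)$.

The OLS-set is bounded exactly when the model has full rank [9], and it is then compact. A truncated model arises when only the integer parts of the data are recorded. BOUND is the decision form of computing the tightest interval enclosure.

### 1.2. Motivation and earlier work

For crisp $X$ of full column rank, the OLS-set is a zonotope. Its tight bounds have a closed form, and for fixed $p$ its vertices and facets can be listed in polynomial time [9]. For interval $\boldsymbol X$, it is shown in [9] that testing boundedness is co-NP-hard and that the available enclosures can be very loose. That paper asks how the special dependence between the coefficients of (1) can be exploited.

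Later work includes branch-and-bound enclosures [21], bounds for simple regression [20], zonotope enclosures [22], and the complexity of bounding residual norms [13]. Econometricians study the related identification region of a population [5,10]. Algorithms in fixed dimension are known when observations are deleted rather than perturbed [17].

Two basic questions remain.

- **How hard are the tight bounds?** They are NP-hard, because square interval systems are a special case [18]. For regular square systems, however, the bounds are attained at endpoint data (see [21, Theorem 3]). More generally, many basic problems of interval linear algebra reduce to one linear program per orthant, and so lie in NP or co-NP [14]. Is there a similar combinatorial characterization for least squares?
- **What happens when $p$ is small?** The hardness of boundedness says nothing here, since full rank can be tested by $2^p$ linear programs. Still, the OLS-set is a nonlinear image of a box of dimension up to $n(p+1)$.

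### 1.3. Notation and tools

The symbol $e$ denotes an all-one vector and $\|\cdot\|$ the Euclidean norm. A set is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities. Such a quantifier-free formula is called a *description* of the set. Running times refer to the Turing model. We use the following classical result.

**Theorem 2** ([4, Chapters 11, 13, 14]). *Fix the number of variables and a bound on the degrees. Given a list of rational polynomials, one can in polynomial time*

*(a) list all sign vectors that they attain;*

*(b) convert a prenex first-order formula built from them into an equivalent quantifier-free formula of bounded degree.*

### 1.4. The structure and contribution of the paper

Section 2 answers the first question. BOUND is $\exists\mathbb R$-complete, even for truncated full-rank models (Theorem 3). Every nonempty compact semialgebraic set is a projection of the set of maximizers of a coefficient in some full-rank model (Theorem 4).

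Theorem 4 is a universality theorem in the tradition of Mnëv [16]. The closest earlier result is due to Alefeld, Kreinovich and Mayer [2]. They obtain semialgebraic sets as projections of solution sets of interval systems with *arbitrary* linear dependencies between the coefficients. Here the data entries vary independently, and the only dependence is the one inherent in least squares.

Sections 3 and 4 treat fixed $p$. Section 3 proves that every attainable Gram matrix is attained on one of certain polytopes whose dimension does not depend on $n$. This gives an exact description of the OLS-set in pseudo-polynomial time (Theorem 14), and NP-completeness of BOUND for fixed $p\ge2$ (Theorem 16). Section 4 gives a fully polynomial approximation scheme for full-rank models (Theorem 17). These results assume nothing about the distribution of the data, the condition number or the widths of the intervals.

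## 2. The general model

**Some complexity-theoretic notions.** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP, and the inclusion is conjectured to be strict; see [19].

An instance of ETR-INV is a system of equations of the forms $x=1$, $x+x'=x''$ and $xx'=1$. The question is whether it has a solution with all variables in $[\frac12,2]$. This problem is $\exists\mathbb R$-complete [1].

### 2.1. The main results of Section 2

**Theorem 3.** *BOUND is $\exists\mathbb R$-complete. It remains so for $\alpha=0$ and truncated full-rank models whose endpoints are bounded by a polynomial in $n$.*

Thus, unless $\mathrm{NP}=\exists\mathbb R$, no choice of endpoints, orthant or other object of polynomial size gives an efficiently checkable certificate that a coefficient can be nonnegative.

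**Theorem 4.** *Let $S\subseteq\mathbb R^r$ be nonempty, compact and semialgebraic. There is a full-rank model with crisp $y$ and at most one non-crisp entry in each row of $\boldsymbol X$ such that the maximum of $\beta_p$ over the OLS-set is $0$ and*
$$S=\{(\beta_1,\dots,\beta_r):\ \beta\in OLS(\boldsymbol X,y),\ \beta_p=0\}.$$
*If $S$ is a finite union of sets defined by non-strict polynomial inequalities with rational coefficients, the model can be chosen rational.*

### 2.2. A regression model for a system of quadratic equations

**Definition 5.** A *norm system* in the unknown $\xi\in\mathbb R^\nu$ is a system
$$Q_k(\xi):=\sum_{i\in\mathcal I_k}(F\xi)_i^2=\rho_k,\qquad k=1,\dots,m. \tag{2}$$
Here $F$ is a $q\times\nu$ matrix having all unit vectors among its rows, the sets $\mathcal I_1,\dots,\mathcal I_m$ partition $\{1,\dots,q\}$, and $\rho_k\ge1$.

With (2) we associate a regression with parameters
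$$\beta=(\xi,a,b,\gamma)\in\mathbb R^\nu\times\mathbb R^m\times\mathbb R^m\times\mathbb R .$$
Put $c=4e+3\rho$ and $c'=e-3\rho$. For $T,T'\in\mathbb R^{q\times m}$ and $\tau>0$ let
$$X(T,T',\tau)=\begin{pmatrix}2F&T&0&0\\2F&0&T'&0\\F&0&0&0\\0&I&0&0\\0&0&I&0\\0&-c^{\mathrm T}&-c'^{\mathrm T}&\tau\end{pmatrix},\qquad y^\circ=\begin{pmatrix}0\\0\\0\\e-\frac34\rho\\e+3\rho\\-5m\end{pmatrix}. \tag{3}$$
The last four block rows show that this matrix has full column rank. The construction rests on one identity.

**Lemma 6.** *Let $X=X(T,T',\tau)$. For an arbitrary $\beta=(\xi,a,b,\gamma)$ put*
$$\lambda=\bigl(2\xi,\ 4a,\ b,\ (1+4c^{\mathrm T}a+c'^{\mathrm T}b)/\tau\bigr). \tag{4}$$
*Then*
$$(X\lambda)^{\mathrm T}(X\beta-y^\circ)=\tau\gamma+\|2Ta+3F\xi\|^2+\|T'b+3F\xi\|^2+4\|a-e\|^2+\|b-e\|^2. \tag{5}$$

*Proof.* Write $g=F\xi$. The first three block rows contribute
$$(4g+4Ta)^{\mathrm T}(2g+Ta)+(4g+T'b)^{\mathrm T}(2g+T'b)+2g^{\mathrm T}g=\|2Ta+3g\|^2+\|T'b+3g\|^2 .$$
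The fourth and fifth contribute
$$4a^{\mathrm T}(a-e+\tfrac34\rho)=4\|a-e\|^2+c^{\mathrm T}a-4m,$$
$$b^{\mathrm T}(b-e-3\rho)=\|b-e\|^2+c'^{\mathrm T}b-m .$$
The last entry of $X\lambda$ equals $1$, so the last row contributes $\tau\gamma-c^{\mathrm T}a-c'^{\mathrm T}b+5m$. The sum is (5). □

**Lemma 7.** *Let $(\xi,a,b,\gamma)$ be the OLS estimate for the data (3), and let $g=F\xi$.*

*(a) We have $\gamma\le0$. If $\gamma=0$, then $a=b=e$, $Te=-\frac32g$ and $T'e=-3g$.*

*(b) Suppose that $\gamma=0$ and*
$$(l-k)\,g_iT_{il}\ \ge\ 0\ \ge\ (l-k)\,g_iT'_{il}\qquad\text{for all }k,l\text{ and }i\in\mathcal I_k. \tag{6}$$
*Then $\xi$ solves (2).*

*(c) Conversely, let $\bar\xi$ solve (2), and set*
$$T_{ik}=-\tfrac32(F\bar\xi)_i,\qquad T'_{ik}=-3(F\bar\xi)_i\qquad(i\in\mathcal I_k), \tag{7}$$
*with all other entries of $T,T'$ zero. Then the OLS estimate is $(\bar\xi,e,e,0)$.*

*Proof.* By (1), the left side of (5) vanishes at the OLS estimate. This gives (a).

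Consider any point $\beta=(\xi,e,e,0)$ such that $g=F\xi$ satisfies $Te=-\frac32g$ and $T'e=-3g$. At this point
$$X\beta-y^\circ=(\tfrac12g,\ -g,\ g,\ \tfrac34\rho,\ -3\rho,\ 0). \tag{8}$$
The normal equations for $\xi$ and $\gamma$ therefore hold automatically. Those for $a$ and $b$ read
$$T^{\mathrm T}g=-\tfrac32\rho,\qquad T'^{\mathrm T}g=-3\rho. \tag{9}$$
Under (7), both are equivalent to (2). This proves (c).

For (b), put $\varphi_{kl}=\sum_{i\in\mathcal I_k}g_iT_{il}$. By (a), the $k$th row sum of $\varphi$ is $-\frac32Q_k(\xi)$. By (9), the $k$th column sum is $-\frac32\rho_k$. Hence, for every $r\le m$,
$$\tfrac32\sum_{k\le r}\bigl(\rho_k-Q_k(\xi)\bigr)=\sum_{k\le r<l}(\varphi_{kl}-\varphi_{lk})\ \ge\ 0$$
by (6). The same argument with $T'$ gives the opposite inequality. All the partial sums vanish, so $Q_k(\xi)=\rho_k$ for every $k$. □

**Example 8.** For the single equation $\xi_1^2+\xi_2^2=1$, the model (3) has nine observations and five parameters. Let $\tau=1$, and let the four entries of $T$ and $T'$ range over $[-3,3]$. The largest possible value of $\gamma$ is $0$. It is attained exactly on the circle $\{(\xi,1,1,0):\|\xi\|=1\}$.

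### 2.3. Proof of Theorem 4

By the finiteness theorem [6, Theorem 2.7.2], a closed semialgebraic set can be written as
$$S=\bigcup_k\{x:\ P_{kl}(x)\ge0\text{ for all }l\}$$
with finitely many polynomials $P_{kl}$. Thus $S$ is the projection of the compact set defined by
$$z_k^2=z_k,\qquad \sum_kz_k=1,\qquad z_kP_{kl}(x)=v_{kl}^2 .$$
Introducing new unknowns for products lowers the degrees to two and preserves compactness. Homogenize with an unknown $\xi_0$. We obtain quadratic forms whose common zeros with $\xi_0=1$ form a compact set $V$ that projects onto $S$.

Write each form as $A-B$, where $A$ and $B$ are sums of squares of linear forms. In the rational case, first scale the form to have even integer coefficients and then use
$$2\xi_i\xi_j=(\xi_i+\xi_j)^2-\xi_i^2-\xi_j^2, \tag{10}$$
repeating squares as needed. Add the squares of all unknowns to both $A$ and $B$. Replace the equation $A=B$ by
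$$A+w^2=\rho,\qquad B+w^2=\rho, \tag{11}$$
where $w$ is a new unknown and $\rho\ge\max_VA$ is a positive integer. Finally add the equation $\xi_0^2=1$. The result is a norm system. Its solutions with $\xi_0=1$ form a compact set that projects onto $S$. Order the unknowns so that $x$ comes first.

In (3), fix $\tau=1$. Let the entries of $T,T'$ named in (7) range over $[-M,M]$ for a sufficiently large integer $M$, and fix their other entries at zero. Make one exception: the entry of $T$ belonging to the equation $\xi_0^2=1$ is fixed at $-\frac32$.

Condition (6) holds trivially. By Lemma 7(a), the exceptional entry forces $\xi_0=1$ whenever $\gamma=0$. Lemma 7 now shows that $\gamma\le0$ on the OLS-set, with equality exactly at the points $(\xi,e,e,0)$ where $\xi$ solves the norm system and $\xi_0=1$. □

**Remark to Theorem 4.** Take $S=\{\alpha\}$ for a real algebraic number $\alpha$. We obtain a rational model in which the entries of any data set attaining the tight bound generate a field containing $\alpha$. Indeed, the estimate is a rational function of the data.

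### 2.4. Proof of Theorem 3

Membership in $\exists\mathbb R$ follows from Definition 1. The difficulty in the hardness proof is that a truncated model has no crisp entries, whereas (5) depends on the exact values in (3). We first confine the relevant solutions to a tiny neighborhood of a known point, by a scaling device that is standard in $\exists\mathbb R$-reductions. We then widen each crisp entry in the direction that lowers $\gamma$.

All constants implied by $O(\cdot)$ in this section are absolute.

**Lemma 9.** *Let an instance of ETR-INV have at most $h$ variables and equations in total. In time polynomial in $h$ one can construct a norm system, a point $\xi^\circ$ and closed intervals $G_1,\dots,G_q$ with the following properties.*

*(a) The numbers $\nu,q,m$ are $\Theta(h)$. The entries of $F$ and $\rho$ are nonnegative integers of size $O(1)$, and $1\le\xi^\circ_j=O(1)$.*

*(b) $Q_k(\xi^\circ)=\rho_k+O(2^{-h})$ for all $k$.*

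*(c) All points of $G_i$ are within $O(2^{-h})$ of $(F\xi^\circ)_i$. Either $G_i$ has an integer endpoint, or it is a single point, the square root of a known rational number.*

*(d) If the norm system has a real solution, the instance is solvable. If the instance is solvable, the norm system has a solution with $(F\xi)_i\in G_i$ for all $i$.*

*Proof.* Introduce the *chain equations* $2z_1=1$ and $2z_j=z_{j-1}$ for $2\le j\le h$. They force $\eta:=z_h=2^{-h}$.

For each variable $x$ of the instance, take unknowns $\tilde x$ and $s_x$, where $\tilde x$ stands for $\eta x$. The *scaled equations* are
$$\tilde x=\eta,\qquad\tilde x+\tilde x'=\tilde x'',\qquad\tilde x\tilde x'=\eta^2,$$
corresponding to the equations of the instance, together with
$$(2\tilde x-\eta)(2\eta-\tilde x)=s_x^2$$
for each $x$. The system has a real solution if and only if the instance is solvable. In that case it has a solution with all $\tilde x,s_x\in[0,2\eta]$, which we call *small*.

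Substitute $v=\xi_v-1$ for every unknown $v$. Homogenize each equation to degree two with $\xi_0$, and multiply it by two. By (10), it takes the form $A=B$, where $A$ and $B$ are sums of $O(1)$ squares of forms $\xi_i$ and $\xi_i+\xi_j$ in the unknowns of that equation. Add the squares of these unknowns to both sides. Replace the equation by (11) with
$$\rho=A(e)+W^2,\qquad W=2A(e).$$
Add the equation $\xi_0^2=1$. Since $-\xi$ is a solution whenever $\xi$ is, the resulting norm system satisfies the first assertion of (d).

For $e\le\xi\le2e$ we have $A(e)\le A(\xi)\le4A(e)$, so $\sqrt{\rho-A(\xi)}\in[1,W]$. Thus a small solution extends to a solution of the norm system with $\xi_0=1$ and each $w\in[1,W]$.

In such a solution, all unknowns of the chain equations, including their $w$, have known values. Give $\xi^\circ$ these values. For the forms of the chain equations and of $\xi_0^2=1$, let $G_i$ be the corresponding single point.

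Set $\xi^\circ=1$ at the unknowns coming from $\tilde x$ and $s_x$, and $w^\circ=W$ in each scaled equation. The scaled equations hold when all their original unknowns vanish, so they satisfy $A(e)=B(e)$. This gives (b).

In a small solution, a form $\xi_i$ or $\xi_i+\xi_j$ of a scaled equation takes a value in $[1,1+2\eta]$ or $[2,2+4\eta]$, respectively. Its unknown $w$ lies in $[W-C\eta,W]$ for an absolute constant $C$. Take these intervals as the $G_i$. Properties (a), (c) and (d) follow. □

**The base point.** Apply Lemma 9 with $h$ also larger than a suitable absolute constant. Put $N=4h^7$ and $\delta=1/N$. Define $T^\circ,T'^\circ$ by (7) with $\xi^\circ$ in place of $\bar\xi$, and set
$$X^\circ=X(T^\circ,T'^\circ,1),\qquad\beta^\circ=(\xi^\circ,e,e,0),\qquad g=F\xi^\circ\ge e .$$
Formula (4) gives $\lambda^\circ=(2\xi^\circ,4e,e,\Lambda)$, where $\Lambda=1+\sum_k(17+9\rho_k)$. The vector $X^\circ\beta^\circ-y^\circ$ is given by (8), and
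$$X^\circ\lambda^\circ=(-2g,\ g,\ 2g,\ 4e,\ e,\ 1).$$

For fixed $\beta$ and $\lambda$, consider the function $\Phi(X,y)=(X\lambda)^{\mathrm T}(X\beta-y)$. Its partial derivatives are
$$\frac{\partial\Phi}{\partial X_{ij}}=\lambda_j(X\beta-y)_i+\beta_j(X\lambda)_i,\qquad\frac{\partial\Phi}{\partial y_i}=-(X\lambda)_i. \tag{12}$$
Their values at the base point are listed in Table 1. They vanish exactly at the positions of $T$, $T'$ and $\tau$. We call all other positions, including those of $y$, *rigid*. At a rigid position the derivative has absolute value at least $1$.

**Table 1.** The derivatives (12) at $X^\circ,y^\circ,\beta^\circ,\lambda^\circ$.

| Block row | Column $\xi_j$ | Columns $a$ | Columns $b$ | Column $\gamma$ | $y$ |
|---|---|---|---|---|---|
| 1 | $-g_i\xi_j^\circ$ | $0$ | $-\frac32g_i$ | $\frac12\Lambda g_i$ | $2g_i$ |
| 2 | $-g_i\xi_j^\circ$ | $-3g_i$ | $0$ | $-\Lambda g_i$ | $-g_i$ |
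| 3 | $4g_i\xi_j^\circ$ | $6g_i$ | $3g_i$ | $\Lambda g_i$ | $-2g_i$ |
| 4 | $(4+\frac32\rho_k)\xi_j^\circ$ | $4+3\rho_k$ | $4+\frac34\rho_k$ | $\frac34\Lambda\rho_k$ | $-4$ |
| 5 | $(1-6\rho_k)\xi_j^\circ$ | $1-12\rho_k$ | $1-3\rho_k$ | $-3\Lambda\rho_k$ | $-1$ |
| 6 | $\xi_j^\circ$ | $1$ | $1$ | $0$ | $-1$ |

**The interval model.** A *cell* is an interval between two consecutive multiples of $\delta$. We assign a cell to every position.

- A rigid position with value $v$ in (3) receives $[v,v+\delta]$ if its derivative in Table 1 is positive, and $[v-\delta,v]$ otherwise. This is a cell because $4v$ is an integer.
- For $i\in\mathcal I_k$, the positions $T_{ik}$ and $T'_{ik}$ receive cells containing $-\frac32G_i$ and $-3G_i$, respectively. By Lemma 9(c), such cells exist for large $h$ and can be computed in polynomial time.
- For $i\in\mathcal I_k$ and $l>k$, the position $T_{il}$ receives $[0,\delta]$ and $T'_{il}$ receives $[-\delta,0]$. For $l<k$ the two cells are exchanged.
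- The position $\tau$ receives $[1,1+\delta]$.

Call this model $(\boldsymbol X,\boldsymbol y)$. Multiplying all data by $N$ preserves the OLS-set and produces a truncated model with endpoints of size $O(h^8)=O(n^8)$.

**Perturbation estimates.** Let $(X,y)\in(\boldsymbol X,\boldsymbol y)$. Its entries differ from those of $(X^\circ,y^\circ)$ by $O(\delta)$.

The matrix $X^\circ$ contains a $p\times p$ submatrix formed by $p-1$ unit rows and the last row. The inverse of this submatrix has norm $O(h^{1/2})$. Since $\|X-X^\circ\|=O(h\delta)$, the smallest singular value of $X$ is $\Omega(h^{-1/2})$. In particular, the model has full rank.

By (8) and Lemma 9(b), the entries of $X^{\circ\mathrm T}(X^\circ\beta^\circ-y^\circ)$ are $O(2^{-h})$. Hence the entries of $X^{\mathrm T}(X\beta^\circ-y)$ are $O(h^2\delta)$. Let $\beta$ be the OLS estimate for $(X,y)$, and define $\lambda$ by (4), using the entry $\tau$ of $X$. It follows that
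$$\|\beta-\beta^\circ\|=O(h^4\delta),\qquad\|\lambda-\lambda^\circ\|=O(h^5\delta).$$

Keep these $\beta$ and $\lambda$ fixed. Since $\Lambda=O(h)$, at every point of $(\boldsymbol X,\boldsymbol y)$ the derivatives (12) differ from Table 1 by $O(h^6\delta)=O(1/h)$. For large $h$, the derivatives at the rigid positions therefore keep their signs throughout the box. Also $F\xi>0$, where $\xi$ is the first block of $\beta$.

**Correctness.** If the instance of ETR-INV is solvable, Lemmas 9(d) and 7(c) give data in $(\boldsymbol X,\boldsymbol y)$ whose estimate has $\gamma=0$.

Conversely, let $(X,y)\in(\boldsymbol X,\boldsymbol y)$ have an estimate $\beta$ with $\gamma\ge0$, and take $\lambda$ as above. By (1), $\Phi(X,y)=0$. Move the rigid entries along a segment to their values in (3), leaving $T,T',\tau$ unchanged. By the choice of the cells, $\Phi$ strictly decreases unless the segment is a single point. But (5) shows that $\Phi\ge\tau\gamma\ge0$ at the end of the segment.

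Hence $(X,y)$ already has the form (3), and $\gamma=0$. The choice of cells and $F\xi>0$ give (6). By Lemma 7(b) the norm system is solvable, and by Lemma 9(d) so is the instance. □

**Remark to Theorem 3.** The theorem concerns exact bounds. The reduction does not provide an inverse-polynomial gap between the solvable and unsolvable cases.

### 2.5. Two consequences

The first concerns symmetric interval systems, through which enclosures of the OLS-set are usually computed [9,21].

**Corollary 10.** *Let $\boldsymbol A$ be a rational interval matrix with symmetric bounds, all of whose members are nonsingular, and let $\boldsymbol b$ be a rational interval vector. Deciding whether $(A^{-1}b)_j\ge0$ for some symmetric $A\in\boldsymbol A$ and some $b\in\boldsymbol b$ is $\exists\mathbb R$-complete.*

*Proof.* Membership is clear. The equations (1) are equivalent to
$$\begin{pmatrix}I&X\\X^{\mathrm T}&0\end{pmatrix}\begin{pmatrix}r\\\beta\end{pmatrix}=\begin{pmatrix}y\\0\end{pmatrix}.$$
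Use the model of Section 2.4. A member with off-diagonal blocks $X_1$ and $X_2^{\mathrm T}$ is nonsingular if $X_2^{\mathrm T}X_1$ is. This product is within $O(h^2\delta)$ of $X^{\circ\mathrm T}X^\circ$ in norm, and the least eigenvalue of the latter is $\Omega(1/h)$. □

The second concerns *admissibility*, the question whether a given rational $\beta$ lies in the OLS-set. For crisp $X$ this is a linear program [9].

**Corollary 11** (to Lemma 9). *Admissibility is $\exists\mathbb R$-complete, even for full-rank models with crisp $y$.*

*Proof.* Membership is clear. Take the norm system of Lemma 9 and a rational matrix $L$ whose kernel is the column space of $F$. Put
$$X=\begin{pmatrix}T&L^{\mathrm T}\\I&0\\0&I\end{pmatrix},\qquad y=\begin{pmatrix}0\\e+\rho\\0\end{pmatrix},\qquad\beta=\begin{pmatrix}e\\0\end{pmatrix}.$$
Here $T_{ik}=t_i\in[-\rho_k,\rho_k]$ for $i\in\mathcal I_k$, and the other entries of $T$ vanish. The equations (1) say that $\sum_{i\in\mathcal I_k}t_i^2=\rho_k$ for all $k$ and that $Lt=0$. This is (2) with $t=F\xi$. □

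## 3. Characterization of the OLS-set for a fixed number of parameters

From now on $p$ is fixed, and a number is called *bounded* if it is bounded by a function of $p$. Put $d=p+1$ and $\boldsymbol Z=(\boldsymbol X\ \boldsymbol y)$. The equations (1) depend on $Z=(X\ y)$ only through its Gram matrix, so we study
$$\mathcal G(\boldsymbol Z)=\{Z^{\mathrm T}Z:\ Z\in\boldsymbol Z\}.$$

### 3.1. Geometric characterization

Endpoint data do not produce all of $\mathcal G(\boldsymbol Z)$. However, the interior entries can be tied together by a bounded number of parameters. For $S\subseteq\{1,\dots,d\}$, let $\bar S$ denote the complement.

**Definition 12.**

(a) An *option* of row $i$ is a pair $(S,v)$, where $v\in\mathbb R^{\bar S}$ chooses an endpoint of $\boldsymbol Z_{ij}$ for each $j\in\bar S$. A row has at most $3^d$ options.

(b) Let $B=(B_S)_S$ be a family of matrices $B_S\in\mathbb R^{S\times\bar S}$. The *value* of the option $(S,v)$ at $B$ is the vector equal to $v$ on $\bar S$ and to $B_Sv$ on $S$. The option is *feasible* at $B$ if its value lies in the $i$th row of $\boldsymbol Z$.

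(c) A *pattern* $\pi$ consists of a set $\mathcal E$ of at most $d2^d$ exceptional rows and an option for every other row. For $\theta=(B,(z_i)_{i\in\mathcal E})$, the matrix $Z_\pi(\theta)$ has the rows $z_i$ for $i\in\mathcal E$, and the values of the options elsewhere.

(d) The *patch* of $\pi$ is the set of those matrices $Z_\pi(\theta)$ that lie in $\boldsymbol Z$.

The parameter $\theta$ has a bounded number of coordinates, and $Z_\pi(\theta)$ is affine in $\theta$. So a patch is a polytope of bounded dimension.

**Theorem 13.** *Every matrix in $\mathcal G(\boldsymbol Z)$ is the Gram matrix of a member of some patch.*

*Proof.* Among the matrices $Z\in\boldsymbol Z$ with the given Gram matrix, choose one with the largest number of entries at endpoints. The *type* of a row is the set $S$ of its positions that are not at endpoints.

Consider a nonempty type $S$ that occurs in more than $d$ rows. Write these rows as $(W\ C)$, where $W$ holds the columns in $S$. Let $\mathcal N$ be the orthogonal complement of the column space of $C$. Orthogonal projection gives
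$$W=CB_S^{\mathrm T}+R$$
for some $B_S$, where the columns of $R$ lie in $\mathcal N$.

The vectors of $\mathcal N$ supported on the first $d$ of these rows form a subspace $\mathcal N_0$ with
$$\dim\mathcal N_0\ge d-|\bar S|=|S|\ge\operatorname{rank}R .$$
The rotation group of $\mathcal N$ is path-connected and acts transitively on the subspaces of each dimension. Hence there is a path of orthogonal matrices $O_t$, $0\le t\le1$, such that $O_0=I$, $O_tC=C$, and the columns of $O_1R$ lie in $\mathcal N_0$.

Replacing $(W\ C)$ by $(O_tW\ C)$ preserves the Gram matrix. No entry of $O_tW$ ever reaches an endpoint, because the first such $t$ would give a matrix in $\boldsymbol Z$ contradicting the choice of $Z$. At $t=1$ we therefore have a matrix in $\boldsymbol Z$ with the same types, and
$$O_1W=CB_S^{\mathrm T}+O_1R .$$
All but $d$ rows of type $S$ are now values of options at $B$.

Treat the types one after another. Rows of empty type are already values of options, and each other type leaves at most $d$ exceptional rows. □

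### 3.2. A positive complexity result

**Theorem 14.** *Let $p$ be fixed, and let the endpoints of $(\boldsymbol X,\boldsymbol y)$ be integers of absolute value at most $U$. Exact descriptions of $\mathcal G(\boldsymbol Z)$ and of $OLS(\boldsymbol X,\boldsymbol y)$, by polynomials of bounded degree, can be computed in time polynomial in $n$ and $U$.*

*Proof.* Feasibility of all options at $B$ is determined by the signs of $O(n)$ affine functions of $B$. List their sign vectors by Theorem 2(a), and list all sets $\mathcal E$. There are polynomially many pairs of a sign vector and a set.

Fix such a pair. The *signature* of a choice of feasible options $(S_i,v_i)$, $i\notin\mathcal E$, is the family of matrices
$$\Sigma_S=\sum_{i:\,S_i=S}v_iv_i^{\mathrm T}.$$
It consists of a bounded number of integers of absolute value at most $nU^2$. Process the rows in order, keeping one partial choice for each attainable partial signature. This finds, in polynomial time, one pattern for every attainable signature. Let $\Pi$ be the collection of the patterns found for all pairs.

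Let $Z_\pi(\theta)\in\boldsymbol Z$. Then $\Pi$ contains a pattern $\pi'$ with the same exceptional set and signature whose options are feasible at the same $B$. Thus $Z_{\pi'}(\theta)\in\boldsymbol Z$. The nonexceptional rows with $S_i=S$ contribute to the Gram matrix the blocks $\Sigma_S$, $B_S\Sigma_S$, $\Sigma_SB_S^{\mathrm T}$ and $B_S\Sigma_SB_S^{\mathrm T}$. So $Z_\pi(\theta)$ and $Z_{\pi'}(\theta)$ have the same Gram matrix.

By Theorem 13,
$$M\in\mathcal G(\boldsymbol Z)\iff(\exists\theta)\bigvee_{\pi\in\Pi}\bigl[Z_\pi(\theta)\in\boldsymbol Z\ \ \&\ \ M=Z_\pi(\theta)^{\mathrm T}Z_\pi(\theta)\bigr].$$
Adding the equations (1), written in terms of $M$, and quantifying over $M$ defines the OLS-set. Both formulas have a bounded number of variables and bounded degree, so Theorem 2(b) applies. □

**Corollary 15.** *Under the assumptions of Theorem 14, the following can be computed exactly, in terms of real algebraic numbers, in time polynomial in $n$ and $U$:*

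*(a) the tight interval enclosure and the diameter of the OLS-set, if it is bounded;*

*(b) its enclosing ellipsoid of minimum volume, if it is bounded and lies in no hyperplane;*

*(c) the range of any fixed statistic that is a semialgebraic function of $n$ and $Z^{\mathrm T}Z$, defined over $\mathbb Q$.*

*Proof.* Each object is defined from the descriptions in Theorem 14 by a first-order formula with a bounded number of variables. Apply Theorem 2(b) and isolate the roots of the resulting univariate polynomials. □

Part (c) covers the residual sum of squares and, where they are defined, the classical standard errors and $t$-ratios. With an all-one column, it also covers covariances, correlations and $R^2$.

### 3.3. A negative complexity result

The dependence on $U$ in Corollary 15(a) cannot be replaced by a polynomial in $\log U$ unless $\mathrm P=\mathrm{NP}$. The hardness part of the next theorem adapts the argument of Ferson et al. [11] for the sample variance.

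**Theorem 16.** *For every fixed $p\ge2$, BOUND is NP-complete. It is NP-hard already for full-rank models with crisp $y$.*

*Proof.* By Theorem 13, a pattern serves as a certificate. Checking that its patch yields an estimate with $\beta_j\ge\alpha$ takes polynomial time by Theorem 2.

For hardness, let positive integers $a_1,\dots,a_m$ be an instance of PARTITION. Consider simple regression with an intercept. Take the observations $x_i\in[-a_i,a_i]$, $y_i=0$ for $i\le m$, and the two crisp points $(1,-1)$ and $(-1,1)$. The slope equals
$$\frac{-2}{2+\sum_{i\le m}x_i^2-\frac1{m+2}\bigl(\sum_{i\le m}x_i\bigr)^2},$$
and the denominator is positive. The slope is at least $-2/(2+\sum_ia_i^2)$ exactly when $|x_i|=a_i$ for all $i$ and $\sum_ix_i=0$. For $p>2$, add a crisp identity block in new rows and columns. □

## 4. Approximation of the OLS-set for a fixed number of parameters

We now allow arbitrary rational endpoints written in binary. For a full-rank model put
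$$\Omega=OLS(\boldsymbol X,\boldsymbol y),\qquad K=\operatorname{conv}(\Omega-\Omega).$$
The number $w(c)=\max_{v\in K}c^{\mathrm T}v$ is the width of the range of $c^{\mathrm T}\beta$ over $\Omega$.

### 4.1. The main result of Section 4

**Theorem 17.** *Let $p$ be fixed. Given a rational full-rank model and a rational $\varepsilon\in(0,\frac12)$, one can compute a description of a compact set $\Omega_\varepsilon$ with*
$$\Omega_\varepsilon\subseteq\Omega\subseteq\Omega_\varepsilon+\varepsilon K,$$
*in time polynomial in the input size and $1/\varepsilon$.*

The theorem also gives guaranteed enclosures. The range of $c^{\mathrm T}\beta$ over $\Omega_\varepsilon$ has a width $w_\varepsilon(c)\ge(1-2\varepsilon)w(c)$. Extend this range on both sides by $\varepsilon w_\varepsilon(c)/(1-2\varepsilon)$. The result contains the true range and has width at most $w(c)/(1-2\varepsilon)$.

The algorithm uses familiar devices: rounded dynamic programming [15], applied to interval statistics in [8]; guessing a few dominant vectors, as in [7]; and barycentric spanners [3]. These give errors on the scale of the data, whereas $w(c)$ may be exponentially smaller. The next lemma removes this obstacle.

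### 4.2. Polynomials on sums of sets

**Lemma 18.** *Let $P:\mathbb R^D\to\mathbb R$ be a polynomial of degree at most $p$ with $P(0)=0$, and let $s=p(p+1)/2$. Let $W_1,\dots,W_{s+1}\subseteq\mathbb R^D$ contain $0$ and satisfy*
$$W_k\subseteq2D\operatorname{conv}(\pm W_j)\qquad\text{for }j<k. \tag{13}$$
*Suppose that $|P(w_1+\dots+w_s)|\le\mu$ for all $w_j\in W_j$. Then*
$$|P(tv)|\le C\mu t\qquad\text{for }v\in\operatorname{conv}(\pm W_{s+1}),\ 0\le t\le1,$$
*where $C\ge1$ depends only on $p$ and $D$.*

*Proof.* Write $P(v)=\sum_{l=1}^pP_l(v,\dots,v)$ with symmetric $l$-linear forms $P_l$. Split the indices $1,\dots,s$ into consecutive blocks of sizes $p,p-1,\dots,1$. We show by downward induction on $l$ that $|P_l|\le C_l\mu$ whenever every argument lies in some $W_k$ with $k$ after the block of size $l$. The constants $C_l$ depend only on $p$ and $D$.

Take $w_1,\dots,w_l$, one from each set of the block of size $l$. The mixed difference
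$$\sum_{A\subseteq\{1,\dots,l\}}(-1)^{l-|A|}P\Bigl(\sum_{i\in A}w_i\Bigr)$$
has absolute value at most $2^l\mu$. It equals $l!\,P_l(w_1,\dots,w_l)$ plus a fixed linear combination of values of the forms $P_{l'}$, $l'>l$, at arguments among the $w_i$. These values are bounded by the induction hypothesis, since the block of size $l$ follows all larger blocks.

So $|P_l|$ is at most a constant multiple of $\mu$ on the product of the sets of this block. Multilinearity and (13) extend the bound to the later sets, at the cost of a factor $(2D)^l$. This completes the induction.

Finally, use multilinearity again and $P(tv)=\sum_lt^lP_l(v,\dots,v)$. □

### 4.3. Finitely many candidates for each row

Suppose that each row $i$ has a nonempty list $A_i$ of at most $3^d$ candidates, all lying in the $i$th row of $\boldsymbol Z$. A *selection* $Z$ picks one candidate in every row. Its OLS estimate is denoted by $\beta(Z)$. We identify $d\times d$ matrices with vectors of $\mathbb R^D$, where $D=d^2$.

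A *spanner* of a finite list $V$ is a basis of its linear span, chosen from $V$, with the largest Gram determinant. Ties are broken by position in the list. By Cramer's rule, every member of $V$ has coordinates in $[-1,1]$ with respect to a spanner.

Put $\eta=1/\lceil CDn^{p+1}/\varepsilon\rceil$, with $C$ from Lemma 18. In the following procedure, "guess" means that all possibilities are tried.

1. Guess $p$ rows and a candidate in each, such that their $x$-parts are the rows of a nonsingular matrix $H$. Delete the other candidates of these rows. From every list, delete the candidates whose $x$-part satisfies $\|H^{-\mathrm T}x\|_\infty>1$. Abandon the guess if a list becomes empty.
2. Let $V_i=\{zz^{\mathrm T}-z'z'^{\mathrm T}:z,z'\in A_i\}$. For $j=1,\dots,s$, take a spanner of the union of the $V_i$ over $i\notin J_1\cup\dots\cup J_{j-1}$, and let $J_j$ be the set of at most $D$ rows from which it comes. Guess a candidate for each row in $J_1\cup\dots\cup J_s$.
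3. Take a spanner $b_1,\dots,b_r$ of the union of the $V_i$ over the remaining rows. For such a row, let $z_i^0$ be its first candidate. The *label* of a candidate $z$ is the integer vector $\lfloor\zeta/\eta\rfloor$, where $\zeta\in[-1,1]^r$ is the coordinate vector of $zz^{\mathrm T}-z_i^0z_i^{0\mathrm T}$.
4. By dynamic programming over the remaining rows, output one selection for every attainable sum of labels.

The numbers of guesses and of label sums are polynomial in $n$ and $1/\varepsilon$.

**Lemma 19.** *For every selection $Z^*$, the procedure outputs a selection $Z$ with $\beta(Z^*)-\beta(Z)\in\varepsilon K$.*

*Proof.* In Step 1, guess the $p$ rows of $Z^*$ that maximize $|\det H|$. By Cramer's rule, all rows of $Z^*$ survive.

For any selection from the reduced lists, the matrix $H^{-\mathrm T}X^{\mathrm T}XH^{-1}$ dominates $I$ in the positive semidefinite order, and its diagonal entries are at most $n$. Hadamard's inequality gives
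$$1\le\frac{\det X^{\mathrm T}X}{(\det H)^2}\le n^p. \tag{14}$$

In Step 2, guess the candidates of $Z^*$. Let $Z$ be the output with the same sum of labels as $Z^*$, and put $M^*=Z^{*\mathrm T}Z^*$. Then
$$Z^{\mathrm T}Z-M^*=\sum_l\zeta_lb_l\qquad\text{with }|\zeta_l|\le n\eta. \tag{15}$$

Fix $c\in\mathbb R^p$. For a $d\times d$ matrix $M$, let $G$ and $u$ be its blocks in the positions of $X^{\mathrm T}X$ and $X^{\mathrm T}y$. Define
$$P(M-M^*)=\frac{c^{\mathrm T}\bigl(\operatorname{adj}(G)u-\det(G)\,\beta(Z^*)\bigr)}{(\det H)^2}.$$
This polynomial has degree at most $p$, and $P(0)=0$. By (14), every selection $Z'$ from the reduced lists satisfies
$$|c^{\mathrm T}(\beta(Z')-\beta(Z^*))|\ \le\ |P(Z'^{\mathrm T}Z'-M^*)|\ \le\ n^pw(c). \tag{16}$$

Let $z_i^*$ be the rows of $Z^*$. Put $W_{s+1}=\{0,b_1,\dots,b_r\}$ and
$$W_j=\{0\}\cup\{zz^{\mathrm T}-z_i^*z_i^{*\mathrm T}:\ i\in J_j,\ z\in A_i\}\qquad(j\le s).$$
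For $k>j$, every element of $W_k$ is a combination of the $j$th spanner with coefficients in $[-1,1]$. Every vector of that spanner is a difference of two elements of $W_j$. This proves (13).

The sets $J_j$ are disjoint, so $M^*+w_1+\dots+w_s$ is the Gram matrix of a selection from the reduced lists whenever $w_j\in W_j$. By (16), Lemma 18 applies with $\mu=n^pw(c)$.

By (15), $Z^{\mathrm T}Z-M^*=tv$ with $t=Dn\eta\le1$ and $v\in\operatorname{conv}(\pm W_{s+1})$. Hence
$$|c^{\mathrm T}(\beta(Z)-\beta(Z^*))|\le CDn^{p+1}\eta\,w(c)\le\varepsilon w(c).$$
The selection $Z$ does not depend on $c$, and $w$ is the support function of the compact convex set $K$. The lemma follows. □

### 4.4. Proof of Theorem 17

Fix an exceptional set $\mathcal E$. A parameter $\theta=(B,(z_i)_{i\in\mathcal E})$ determines lists of candidates. An exceptional row has the single candidate $z_i$, provided that it lies in the corresponding row of $\boldsymbol Z$. Every other row has the values of its feasible options, indexed by the options. Parameters that give an empty list are ignored. All candidates are affine functions of $\theta$.

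The procedure of Section 4.3 depends on $\theta$ only through the following tests:

- feasibility of candidates;
- vanishing and comparisons of determinants and of their absolute values, in Step 1 and in the choice of spanners;
- comparisons of a coordinate with respect to a spanner, which is a quotient of determinants, with a multiple of $\eta$ in $[-1,1]$.

Each test is decided by the signs of polynomials in $\theta$ of bounded degree. Each polynomial is built from a bounded number of candidates and at most one interval endpoint or multiple of $\eta$. All of them can therefore be written down in advance, in time polynomial in the input size and $1/\varepsilon$.

List their sign vectors by Theorem 2(a). Given a sign vector, the procedure can be run without knowing $\theta$, and it outputs polynomially many patterns. Do this for all sign vectors and all sets $\mathcal E$.

Let $\Omega_\varepsilon$ be the set of OLS estimates of all members of the patches of these patterns. It is a compact subset of $\Omega$, and Theorem 2(b) provides its description.

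Let $\beta^*\in\Omega$. By Theorem 13, $\beta^*=\beta(Z^*)$ for some $Z^*=Z_\pi(\theta)\in\boldsymbol Z$. This matrix is a selection from the lists determined by $\theta$. By Lemma 19, the run for the sign vector of $\theta$ outputs a pattern $\pi'$ such that $Z_{\pi'}(\theta)\in\boldsymbol Z$ and
$$\beta^*-\beta(Z_{\pi'}(\theta))\in\varepsilon K .$$
Thus $\beta^*\in\Omega_\varepsilon+\varepsilon K$. □

## 5. Conclusion

The complexity of the OLS-set is governed by the number of regression parameters. When $p$ is unbounded, deciding a tight bound is as hard as solving arbitrary polynomial systems over the reals, even for truncated data of full rank. When $p$ is fixed, the problem lies in NP. The entire set can then be described exactly in pseudo-polynomial time and, for full-rank models, approximated relative to its own width in fully polynomial time.

The algorithms settle questions of complexity and are not practical in their present form. The number of exceptional rows alone makes their exponents exponential in $p$. Reducing these exponents is a natural next step.

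**Problem.** The symmetric matrices in Corollary 10 are indefinite. Does $\exists\mathbb R$-completeness persist for interval systems all of whose symmetric members are positive definite?
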